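\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}

\title{Greedy Minimum Entropy Coupling and\\ a Short Proof of Local Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of coupling $m$ discrete distributions with as little joint entropy as possible, which is the computational step in entropic causal inference. The main theorem of Kocaoglu, Dimakis, Vishwanath and Hassibi (2017) states that their greedy algorithm for this problem ends at a local minimum.

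We give an elementary proof that consists of two inequalities. Suppose that the algorithm takes $N$ steps and that another coupling has mass $\delta$ outside the support of the output. Then the two couplings are within distance $2^N\delta$, and the entropy of the second exceeds that of the output by at least $\delta\log(1/\delta)-O(\delta)$. The proof uses no optimality conditions, rank arguments or facts about polytopes. It shows that the minimum is strict and gives an explicit neighborhood. We also derive the approximation guarantee of the same paper from one application of the chain rule.
\end{abstract}

\section{Introduction}
Deciding which of two observed variables causes the other requires an assumption on how the data were generated. In the \emph{entropic causality} framework of Kocaoglu, Dimakis, Vishwanath and Hassibi \cite{KDVHa}, the assumption is that the true model $Y=f(X,E)$ has an exogenous variable $E$, independent of $X$, of small entropy. The least possible value of $H(E)$ is the least entropy of a coupling of the conditional distributions of $Y$ given $X=x$. Testing a causal direction therefore leads to a \emph{minimum entropy coupling problem}.

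This problem is NP-hard \cite{KSS}, and \cite{KDVHa} introduced a greedy algorithm for it. The main theorem of the follow-up paper \cite[Theorem 1]{KDVHb} is that the algorithm returns a local minimum of the entropy for any number of marginals. The argument there derives the KKT conditions and obtains multipliers for the greedy output from a linear system of full row rank.

In this work, we prove the theorem by comparing the output directly with a competing coupling. We add up the differences between the two, first outside the support of the output and then in the order in which the algorithm fills the support. Each step at most doubles the sum. Hence a fixed fraction of any perturbation lands where the output is zero, and there the infinite slope of $x\log(1/x)$ outweighs every other change.

Section \ref{sec:related} reviews the earlier arguments, and Section \ref{sec:background} describes the algorithm. Section \ref{sec:local} proves local optimality. Section \ref{sec:approx}, which is independent of it, gives a short proof of the other result of \cite{KDVHb}, an additive approximation bound. None of the cited results is used in our proofs.

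\section{Related Work}
\label{sec:related}
Local optimality is argued through the KKT conditions in \cite[Proposition 4]{KDVHa} for two marginals and in \cite{KDVHb} in general. The last step in \cite{KDVHb} passes from stationarity to local optimality by concavity, which does not by itself give a local \emph{minimum}. For example, the independent coupling of two fair bits satisfies the KKT conditions and is the unique maximizer of the entropy. Moreover, the entropy has no gradient at a coupling with a zero entry. From \cite{KDVHb} we keep one observation, that each greedy step uses up a state of some marginal. It is proved again as (\ref{eq:last}) below.

The idea that an infinite slope at zero makes vertices into local minima is known. Ge, Jiang and Ye \cite{GJY} use it for $\sum_i x_i^p$ with $0<p<1$. For the entropy of couplings of two marginals, local minimality of vertices is noted in \cite[Appendix B]{ECK}. The closest work is by Bauch, Nendel and Sgarabottolo \cite[Theorem 3.1]{BNS}. They prove that the extreme points of a set of distributions on a finite space, defined by affine constraints, are exactly the strict local maximizers of the relative entropy with respect to a member of maximal support. The same holds for other divergences with infinite slope at zero. Taking the independent coupling as the reference gives the corresponding statement for entropy.

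Combining \cite{KDVHb} with \cite{BNS} gives the simplest complete proof that we know of in the literature. It has four stages. The rank argument of \cite[Lemma 3]{KDVHb} shows that the output is a vertex. The support of a vertex carries no other coupling. The entropy therefore has derivative $+\infty$ along each segment leaving the vertex. Finally, one passes from segments to a neighborhood, using that the feasible set is the convex hull of finitely many extreme points. Our Lemma \ref{lem:double} replaces the first, second and fourth stages by the triangle inequality, and it reduces the third to a one-line estimate. The lemma is an error bound in the sense of Hoffman \cite{Hoffman}, in a case where forward substitution proves it directly.

A separate line of work bounds the gap to the global minimum. Cicalese, Gargano and Vaccaro \cite{CGV} gave an algorithm with a gap of at most one bit for two marginals. Compton \cite{Compton} showed that the gap of the greedy algorithm is at most $\log_2 e$ bits. Compton et al.\ \cite{CKQGK} lowered this to about $1.22$ bits, and to about $0.53$ bits for two marginals. These bounds do not address local optimality.

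\section{Background}
\label{sec:background}
\subsection{Notation}
Let $[n]=\{1,\dots,n\}$, and let $\mat{p}_1,\dots,\mat{p}_m$ be probability vectors on $[n]$. Zero entries are allowed, so alphabets of different sizes are covered. A \emph{cell} is a point of $[n]^m$. The \emph{slice} $(k,i)$ is the set of cells whose $k$th coordinate is $i$. A \emph{coupling} is a nonnegative tensor $\bQ$ on the cells whose sum over each slice $(k,i)$ is $\mat{p}_k(i)$.

Logarithms are in base 2. We put $\eta(x)=x\log(1/x)$ and $\eta(0)=0$, so that the entropy of a coupling is $H(\bQ)=\sum_c\eta(\bQ(c))$. The norm $\|\cdot\|$ is the sum of the absolute values of the entries.

\subsection{Greedy Minimum Entropy Coupling Algorithm}
Algorithm \ref{alg:greedy} is the algorithm of \cite{KDVHa,KDVHb}. Ties may be broken in any way.

\begin{algorithm}[ht]
\caption{Greedy Coupling}
\label{alg:greedy}
\begin{algorithmic}[1]
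\State Set $\bP\gets 0$, and $\mat{r}_k\gets\mat{p}_k$ for each $k\in[m]$.
\While{$\mat{r}_1\neq 0$}
\State Choose $i_k\in\argmax_i \mat{r}_k(i)$ for each $k\in[m]$, and let $u=\min_k \mat{r}_k(i_k)$.
\State Set $\bP(i_1,\dots,i_m)\gets u$, and subtract $u$ from $\mat{r}_k(i_k)$ for each $k\in[m]$.
\EndWhile
\State \Return $\bP$.
\end{algorithmic}
\end{algorithm}

The residual vectors $\mat{r}_k$ stay nonnegative and have equal sums, so only positive entries are chosen. Each step reduces a chosen entry to zero, and that entry is never chosen again. Thus the algorithm stops after $N\le nm$ steps with a coupling $\bP$. Its support consists of distinct cells $c_1,\dots,c_N$, listed in the order of their selection, and
\begin{equation}
\label{eq:last}
\text{for each $t$, some slice contains $c_t$ and none of $c_{t+1},\dots,c_N$.}
\end{equation}

\section{Greedy Algorithm Gives a Strict Local Minimum}
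\label{sec:local}
We first fix the meaning of local optimality and then state the main theorem.

\begin{definition}[Strict Local Minimum]
A coupling $\bP$ is a strict local minimum if there is a $\rho>0$ such that $H(\bQ)>H(\bP)$ for every coupling $\bQ$ of the same marginals with $0<\|\bQ-\bP\|<\rho$.
\end{definition}

\begin{theorem}
\label{thm:main}
For all $m$, $n$ and $\mat{p}_1,\dots,\mat{p}_m$, the output $\bP$ of Algorithm \ref{alg:greedy} is a strict local minimum.
\end{theorem}

\subsection{Comparison with the Greedy Algorithm Output}

\begin{lemma}
\label{lem:double}
If a coupling $\bQ$ has total mass $\delta$ outside $\{c_1,\dots,c_N\}$, then $\delta\le\|\bQ-\bP\|\le 2^N\delta$.
\end{lemma}
\begin{proof}
Let $d_t=|\bQ(c_t)-\bP(c_t)|$, so that $\|\bQ-\bP\|=\delta+d_1+\dots+d_N$. The entries of $\bQ-\bP$ sum to zero on the slice given by (\ref{eq:last}). Apart from $c_t$, this slice contains only earlier cells and cells outside the support of $\bP$. By the triangle inequality,
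\[
d_t\le\delta+d_1+\dots+d_{t-1}.
\]
So, starting from $\delta$, each of the $N$ terms $d_t$ at most doubles the running sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\bQ\ne\bP$ be a coupling, and let $\delta$ be as in Lemma \ref{lem:double}, which shows that $\delta>0$. The entries of $\bQ$ outside the support of $\bP$ are each at most $\delta$, so they contribute at least $\delta\log(1/\delta)$ to $H(\bQ)$. Since $\eta$ is differentiable at each $\bP(c_t)>0$, there is a constant $L>0$, depending only on $\bP$, such that
\begin{equation}
\label{eq:lip}
\eta(\bQ(c_t))-\eta(\bP(c_t))\ge -L\,|\bQ(c_t)-\bP(c_t)|
\end{equation}
for all $t$ and all $\bQ$ near $\bP$. Summing over all cells and using Lemma \ref{lem:double},
\begin{equation}
\label{eq:gain}
H(\bQ)-H(\bP)\;\ge\;\delta\log\frac1\delta-L\,\|\bQ-\bP\|\;\ge\;\delta\Big(\log\frac1\delta-2^NL\Big).
\end{equation}
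As $0<\delta\le\|\bQ-\bP\|$, the right side is positive once $\|\bQ-\bP\|<2^{-2^NL}$.
\end{proof}

\subsection{An Explicit Neighborhood}
The proof is complete, but its constant is also easy to compute. Let $a$ be the smallest positive entry of $\bP$, and let $p\in[a,1]$. For $0\le q\le p$ we have $\eta(q)\ge q\log(1/p)=\eta(p)-(p-q)\log(1/p)$. For $p\le q\le1$ we have $\eta(q)\ge\eta(p)-(q-p)\log e$, because $\eta'\ge-\log e$ on $(0,1]$. Hence (\ref{eq:lip}) and (\ref{eq:gain}) hold for every coupling $\bQ\neq\bP$ with $L=\log(e/a)$, and Theorem \ref{thm:main} holds with
\[
\rho=(a/e)^{2^N}.
\]
We have not tried to optimize this radius.

\section{Approximation Guarantee}
\label{sec:approx}
The approximation bound of \cite{KDVHb} concerns a two-phase variant of the algorithm. Relabel the states so that each $\mat{p}_k$ is nonincreasing, and let $\mat{p}_{\min}(i)=\min_k\mat{p}_k(i)$. Phase I puts mass $\mat{p}_{\min}(i)$ on the diagonal cell $(i,\dots,i)$ for each $i$. Phase II runs the loop of Algorithm \ref{alg:greedy} on the remainders $\mat{l}_k=\mat{p}_k-\mat{p}_{\min}$, which have a common sum $T$. Write $h(\mat{l})=\sum_i\eta(\mat{l}(i))$, and let $H^*$ be the minimum entropy of a coupling. The following is Theorem 3 of \cite{KDVHb}; the case $m=2$ is Theorem 2 there.

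\begin{theorem}
\label{thm:approx}
The output $\mat{U}$ of the two-phase algorithm satisfies
\[
H(\mat{U})\le H^*+1-(m-1)\,\eta(T)+\sum_{k}h(\mat{l}_k)-\max_k h(\mat{l}_k).
\]
\end{theorem}
\begin{proof}
If $T=0$, then $\mat{U}$ is diagonal and $H(\mat{U})=H(\mat{p}_1)\le H^*$. Assume $T>0$. Let $X=(X_1,\dots,X_m)$ have distribution $\mat{U}$, and let $B$ be the indicator that $X$ is off the diagonal. Phase II avoids the diagonal, since for each $i$ some $\mat{l}_k(i)$ is zero. So $\Pr(B=1)=T$, and given $B=1$ the variable $X_k$ has distribution $\mat{l}_k/T$. Given $B=0$, any one coordinate determines $X$. For every $j$, the chain rule and subadditivity of entropy give
\[
H(X)=H(X_j,B)+H(X\mid X_j,B)\le H(X_j)+H(B)+T\sum_{k\ne j}H(\mat{l}_k/T).
\]
Here $H(X_j)\le H^*$, $H(B)\le1$ and $T\,H(\mat{l}_k/T)=h(\mat{l}_k)-\eta(T)$. Choose $j$ to maximize $h(\mat{l}_j)$.
\end{proof}

Bounding Phase II by subadditivity is the idea of \cite{KDVHb}. Conditioning on $B$ removes the need for their two lemmas on unnormalized entropy, and it shows that the constant $1$ can be replaced by $H(B)=\eta(T)+\eta(1-T)$.

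\end{document}
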